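\documentclass[letterpaper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem,hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\mix}{\mathrm{mix}}
\newcommand{\Fol}{\mathrm{Follow}}
\newcommand{\Hm}{\mathsf{H}}
\newcommand{\Um}{\mathsf{U}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\begin{document}
\title{Convergence Rates of Markov Equilibria in Mining Games:\\ Two Miners versus Three}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mining games are usually solved for long-run average payoffs, which is informative only if these averages show up within a reasonable time. Jofr\'e, Pardo, Salas, Verdugo and Verschae bounded the mixing time when one miner faces an honest opponent, and gave a policy whose mixing time is exponential in the maximum depth $d$. We ask how slow convergence can be when all miners are strategic and play a Markov equilibrium. We work in their immediate release model, where mining positions are public, with the share of validated blocks as payoff.

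With two miners, every Nash equilibrium in Markov policies converges fast: the expected shares in the first $t$ blocks are within $(2d+1)/t$ of their limits. With three or more miners this fails. Whenever the strongest miner is unique and has less than half of the power, and $d$ is large, we construct a Nash equilibrium in Markov policies that needs $\exp(2^{\Omega(d)})$ blocks. Up to the constant in the top exponent, no profile of Markov policies is slower. When every miner has less than half of the power and there are enough very small miners, we obtain a doubly exponential bound for both the shares and the mixing time from a Markov perfect equilibrium. Its chain is irreducible, and along its play no miner is ever more than one block behind.
\end{abstract}

\section{Introduction}

Much of what is known about the incentives of blockchain miners comes from games with an infinite horizon, in which a miner is paid its limiting share of the blocks \cite{ES,KKKT,SSZ}. Actual miners operate for a finite time, so these games describe them only if the limit is approached early enough. Jofr\'e et al.~\cite{JPSVV} proposed to test this through the Markov chain that the strategies induce. For one miner of power $p$ facing an honest opponent, they proved that the mixing time is $O((\overline g+1)p^{-(\overline g+1)})$, where the gap tolerance $\overline g$ is the largest deficit that the miner accepts. They also found a policy with mixing time at least $\frac14(5/4)^d$, where $d$ is the depth at which forks are settled.

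That policy is used by a miner who holds $80\%$ of the power and chooses to restart $d$ blocks behind its opponent. One may therefore hope that slow convergence is a symptom of poor play, and that it disappears at equilibrium. One may also hope that a small gap tolerance ensures fast mixing for any number of miners, or at least that a single exponential in $d$ is the worst case. We show that the first hope is justified for two miners, and that all three fail in general.

\subsection{Our Contribution}

We measure convergence by the number of validated blocks after which the expected shares stay close to their limits. The game is described in Section~\ref{sec:pre}. Throughout, blocks are released immediately, policies are Markov, and the powers are fixed while $d$ grows. The worst-case convergence times, for a small fixed tolerance, are as follows.

\begin{center}
\begin{tabular}{l|c|c}
 & all Markov profiles & Markov profiles that are Nash equilibria\\ \hline
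two miners & $\exp(\Theta(d^2))$ & $O(d)$\\
any fixed $N\ge3$ miners & $\exp(2^{\Theta(d)})$ & $\exp(2^{\Theta(d)})$
\end{tabular}
\end{center}

The upper bounds hold for all powers. Section~\ref{sec:two} treats two miners, where the lower bound needs unequal powers. The linear bound at equilibrium has a simple reason: either miner can restart the game on its own, and would keep doing so if the early blocks were better for it than the later ones.

In Section~\ref{sec:three} we prove the lower bound for every $N\ge3$, assuming that the strongest miner is unique and has less than half of the power. Two miners can keep a record in the state that the third one cannot erase, and the labels of the pending blocks can serve as a counter with exponentially many values. The main difficulty is to make this an exact equilibrium, since with three miners the state need not reveal who has deviated.

In that equilibrium the slow phase is transient, and we do not claim that its threats are credible. Section~\ref{sec:many} removes both drawbacks when every miner has less than half of the power and there are enough very small miners. There we build a Markov perfect equilibrium with an irreducible chain, gap tolerance one, and doubly exponential mixing and convergence times. In particular, the mixing bound of \cite{JPSVV} in terms of powers and gap tolerance has no analogue for many strategic miners.

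\subsection{Related Literature}

Strategic mining goes back to Eyal and Sirer \cite{ES}, and the immediate release game to Kiayias et al.~\cite{KKKT}; see \cite{SNS} for recent bounds on when honest mining is an equilibrium. The closest work to ours is \cite{JPSVV}, whose exponential example is the strongest lower bound on convergence in this game that we know of. Grunspan and P\'erez-Marco \cite{GP} study a different time scale, namely the delay before a deviation becomes profitable. Biais et al.~\cite{BBBC} exhibit Markov perfect equilibria with forks. Mueller-Frank, Pan and Tamuz \cite{MPT} sustain fair shares by having miners disregard a competing branch until it is far ahead, and our punishments use the same principle.

We also borrow from repeated games. Assigning one punishment to each player is due to Abreu \cite{Abreu}. Writing the current phase into the actions, so that it can still be read after a deviation, is the method of Barlo, Carmona and Sabourian \cite{BCS}. De Bruijn words \cite{dB} are a standard source of long cycles under bounded recall; see e.g.\ \cite{RST}.

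\section{Preliminaries: The Mining Game with $N$ Players}\label{sec:pre}

There are $N\ge2$ miners with powers $p_1,\dots,p_N>0$ summing to one, and a maximum depth $d\ge2$. A \emph{state} is a rooted tree of blocks of depth at most $d$, whose non-root blocks are labeled by miners, together with a mining block $B_i$ for each miner $i$. The root is the deepest common ancestor of $B_1,\dots,B_N$, and every leaf is a mining block. A block counts as its own ancestor and descendant. \emph{Depth} is measured from the current root and \emph{height} from the first block of the game. Play starts at the one-block state $o$, and each turn has three steps.
\begin{enumerate}[label=\texttt{Step \arabic*.},leftmargin=*]
\item A winner $w$ is drawn with probability $p_w$, independently of the past, and a block $W$ with label $w$ is attached to $B_w$. If $W$ has depth $d+1$, the \emph{base} is its ancestor of depth one. Otherwise the base is the root.
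\item The winner moves to $W$. The other miners simultaneously choose their new mining blocks among the descendants of the base.
\item The deepest common ancestor of the mining blocks becomes the root. The blocks after the old root, up to and including the new one, are \emph{validated}. Blocks that are not ancestors of a mining block are discarded.
\end{enumerate}
The block \emph{$s$ behind $W$} is the ancestor of $W$ at distance $s$. A \emph{Markov policy} makes the choice in Step 2 as a deterministic function of the state and the winner. A profile of such policies induces a finite Markov chain. Its \emph{gap tolerance} is the largest difference between the depths of two mining blocks in a state reachable from $o$.

\subsection{Payoff Functions}

Let $V_i(n)$ be the number of blocks of $i$ validated in the first $n$ turns, and let $V(n)=\sum_iV_i(n)$. A turn validates at most $d+1$ blocks. Any $d+1$ consecutive wins of one miner validate a block, so $\liminf V(n)/n>0$ almost surely under all strategies. Let $G_i(t)$ be the expected fraction of the first $t$ validated blocks that belong to $i$. The payoff of $i$ is its \emph{share} $G_i=\limsup_tG_i(t)$. For a Markov profile this is a limit, and it equals the payoff $G_i$ of \cite{JPSVV}. We will use two facts. By Fatou's lemma,
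\begin{equation}\label{eq:crit}
\limsup_{n\to\infty}\frac{V_i(n)-\gamma V(n)}{n}\le0\ \text{ almost surely}\quad\Longrightarrow\quad G_i\le\gamma .
\end{equation}
Moreover, starting from $o$ we have $V(t)\le t$, and therefore
\begin{equation}\label{eq:turns}
tG_i(t)\ge\E V_i(t).
\end{equation}
In Section~\ref{sec:many} we also consider the \emph{revenue} $R_i=\limsup_n\E(V_i(n)-\kappa_iV(n))/n$, where $\kappa_i\ge0$ is the cost per validated block (written $c_i\overline\tau$ in \cite{JPSVV}).

\begin{definition}
A Markov profile is a Nash equilibrium if, starting from $o$, no miner can increase its payoff with any other strategy, even a randomized and history dependent one. It is a Markov perfect equilibrium if this holds from every state.
\end{definition}

\begin{definition}
The convergence time $T(\varepsilon)$ of a Markov profile is the least $t_0$ such that, starting from $o$, we have $|\sum_{i\in S}(G_i(t)-G_i)|\le\varepsilon$ for every $t\ge t_0$ and every set $S$ of miners.
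\end{definition}

The following routine bound is proved in the Appendix.

\begin{proposition}\label{prop:upper}
Fix $N$ and the powers. Every Markov profile satisfies $T(\varepsilon)\le\exp(2^{O(d)})/\varepsilon$ for $\varepsilon\in(0,1)$. If $N=2$, then $T(\varepsilon)\le\exp(O(d^2))/\varepsilon$.
\end{proposition}

\subsection{Discussion of the Model}

This is the game of \cite[Section 2]{JPSVV} under immediate release, with the conventions of their two-player chain: mining blocks are part of the state, the tree is cut at the last validated block, and the winner of a race keeps its block. For $N=2$, induction shows that each branch carries only the label of its own miner. The reachable states are then pairs of branch lengths in $\{0,\dots,d\}^2$, as in \cite{JPSVV}. Their capitulation policies always restart at the same distance from the opponent, whereas a Markov policy may let this distance depend on the state. Our lower bounds are worst-case constructions, and how large $d$ has to be depends on the powers.

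\section{Convergence Study for Two Players}\label{sec:two}

\begin{theorem}\label{thm:two}
Let $N=2$. Every Markov profile that is a Nash equilibrium for the shares satisfies $|G_i(t)-G_i|\le(2d+1)/t$ for $i\in\{1,2\}$ and all $t\ge1$.
\end{theorem}

\begin{proof}
Let miner $i$ deviate as follows. It obeys its policy until at least $t$ blocks have been validated. Then it waits for the first race that it loses, and moves to $W$. The state is now $o$, and $i$ starts over. Since the opponent is Markov, the cycles are independent and identically distributed, and they have finite mean length.

Beyond the first $t$ blocks of a cycle, the opponent owns at most $2d+1$ validated blocks. These are at most $d$ from the turn that reaches $t$, at most $d$ that were pending after that turn, and the last block. By the renewal reward theorem, the deviation yields a share of at least $tG_i(t)/(t+2d+1)$. Hence $G_i\ge G_i(t)-(2d+1)/t$. This holds for both miners, and $G_1+G_2=G_1(t)+G_2(t)=1$, which gives the reverse inequality.
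\end{proof}

For $d=100$, the expected shares are thus within $0.01$ of their limits after $20\,100$ blocks, which is about five months in Bitcoin. Without the equilibrium assumption, the bound of Proposition~\ref{prop:upper} is attained.

\begin{theorem}\label{thm:square}
Let $N=2$ and $p_1<p_2$. For every large $d$ there is a Markov profile with $T(p_1^3/20)\ge\frac12p_2^{-(d-1)(d-2)/2}$.
\end{theorem}

\begin{proof}
The \emph{level} $j$ of a state is the length of its longer branch. A miner who loses a race stays if it was strictly ahead before the race. Otherwise it moves to the block $s$ behind $W$, where $s=d$ if $j=d$, $s=j+1$ if $j<d$ and the branches were tied, and $s=0$ in the remaining case.

Level $d$ is reached almost surely and never left. There, each capitulation validates one block of the winner, and the lead passes to miner $i$ exactly when $i$ wins $d+1$ races in a row. Hence $G_1=p_1^{d+1}/(p_1^{d+1}+p_2^{d+1})$, which tends to zero.

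To pass from a level $1\le j<d$ to the next one, the trailing miner must win $j$ races in a row, and a failure leads to $o$. Let $t=\lfloor\frac12p_2^{-(d-1)(d-2)/2}\rfloor$. By the union bound, the level stays below $d-1$ for $t$ turns with probability at least $1/2$. From a level below $d-1$, a block of miner 1 is validated within four turns with probability at least $p_1^3$. Indeed, one turn breaks a possible tie, a win of the leader then gives $o$, and two wins of miner 1 suffice. By \eqref{eq:turns}, $tG_1(t)\ge\lfloor t/4\rfloor p_1^3/2$, so $G_1(t)\ge p_1^3/10$ for large $d$.
\end{proof}

\section{A Slow Equilibrium for Three or More Players}\label{sec:three}

\begin{theorem}\label{thm:three}
Let $N\ge3$ and $\max_{j\ne1}p_j<p_1<1/2$. There is $c>0$ such that, for every large $d$, some Markov profile is a Nash equilibrium for the shares and has $T(1/10)\ge2^{2^{cd}}$.
\end{theorem}

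The theorem follows from Lemmas~\ref{lem:slow}, \ref{lem:one} and \ref{lem:member} below. We call miners $2,\dots,N$ the \emph{members}, and assume $p_2\le p_3$. Set
\[
p=p_1,\qquad q=1-p,\qquad \delta=\min_{j\ne1}\frac{p-p_j}{p+p_j},\qquad s=\lfloor\delta^2d/8\rfloor,\qquad m=s-1 .
\]
Throughout the section $d$ is large, and in particular $6\le s\le d-2$.

\subsection{Description of the Markov Chain}

For a member $j$, let $\ell_j$ and $k_j$ be the distances from $B_j$ and from $B_1$, respectively, to the deepest common ancestor of these two blocks. A state is \emph{penal} if some member has $\ell_j\le s$ and $k_j\ge2$. It is \emph{regular} if it is not penal and all members have the same mining block. The common pair $(\ell,k)$ is then its \emph{type}.

Let $\omega_1\cdots\omega_K$ be a de Bruijn word over $\{2,3\}$ with $\omega_1=2$. That is, $K=2^m+m-1$ and all factors of length $m$ are distinct \cite{dB}. For $0\le r\le K$, \emph{rung} $r$ is the state of type $(\min\{r,m\},0)$ whose labels are the last $\min\{r,m\}$ letters of $\omega_1\cdots\omega_r$. The rungs are distinct states, and rung $0$ is $o$.

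A member who loses the race applies the first rule that fits.
\begin{enumerate}[label=(M\arabic*),leftmargin=*,itemsep=0pt]
\item If the state is not regular, go to the base.
\item If the winner is a member or the state is a rung, go to $W$.
\item If $\ell>s$ and staying is allowed, stay. Otherwise go to the parent of $W$.
\end{enumerate}
When a member $w$ wins, miner 1 applies the first rule that fits.
\begin{enumerate}[label=(S\arabic*),leftmargin=*,itemsep=0pt]
\item In a penal state, stay if $B_1$ is a descendant of the base at distance at least two. Otherwise go $s$ behind $W$. We call the latter event a \emph{takeover}.
\item At rung $r<K$ with $w=\omega_{r+1}$, go $\min\{r+1,m\}$ behind $W$. At rung $K$, stay.
\item If $\ell_w\ge s$, go $s$ behind $W$. If $\ell_w<s$, stay when $k_w\ge1$ and go to $W$ when $k_w=0$.
\end{enumerate}
These moves are allowed. In fact,
\begin{equation}\label{eq:strict}
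\text{under (S1) and (S3), miner 1 ends at a strict descendant of the base.}
\end{equation}
In a penal state $B_1$ has depth at least two. So a takeover happens only if $W$ has depth $d+1$, and it leaves miner 1 at distance $d-s\ge2$ from the base. For (S3), the claim is immediate if the base is the root. If $W$ has depth $d+1$, miner 1 ends at a descendant of the block $s$ behind $W$, which again suffices.

A regular state is \emph{late} if its type is $(s,0)$ or $(\ell,1)$ with $\ell\le s$, the branch of miner 1 has label 1, and the other branch has labels of members. Put
\[
\lambda=\frac{q^{s+1}}{p(1-q^{s+1})} .
\]

\begin{lemma}\label{lem:slow}
The profile has $G_1=1/(1+\lambda)$, and $G_j\ge p_jq^s$ for every member $j$. Moreover, $T(1/10)\ge2^{2^m}$.
\end{lemma}

\begin{proof}
From rung $r<K$ the chain moves to rung $r+1$ if $w=\omega_{r+1}$, and to $o$ otherwise. From rung $K$ it moves to $o$ if miner 1 wins, and to a late state otherwise. Hence it almost surely enters the late states, which it never leaves.

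In the late states every win of miner 1 leads to type $(0,1)$. Suppose that the members then win exactly $L$ races in a row. If $L\le s$, only the pending block of miner 1 is validated. If $L>s$, only the first $L-s$ blocks of the members are validated. In one such cycle, miner 1 obtains $1-q^{s+1}$ blocks on average and the members obtain $q^{s+1}/p$. This gives $G_1$. A block of a member is validated exactly when the members also win the next $s$ races, so $G_j\ge p_jq^s$.

Let $t=2^{2^m}$. Rung $K$ is reached within $t$ turns with probability at most $t2^{-K}\le1/16$. From a lower rung, the next state is $o$ with probability at least $1/2$. From $o$, a block of a member is validated at once with probability $q-p_2\ge1/4$. By \eqref{eq:turns}, $1-G_1(t)\ge15/128>0.11$, whereas $1-G_1\le\lambda<0.01$.
\end{proof}

\subsection{Deviations of the Strongest Miner}

\begin{lemma}\label{lem:one}
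No strategy of miner 1 obtains a share larger than $1/(1+\lambda)$.
\end{lemma}

\begin{proof}
Suppose that a member wins at type $(\ell,k)$. Miner 1 can only produce a type $(\ell+1,k')$ with $k'\le k$, which validates nothing, or a type $(\ell',0)$ with $\ell'\le\ell$, which validates $\ell+1-\ell'$ blocks of members. A win of miner 1 leads to $o$, to $(0,1)$, or, when $\ell>s$, to $(\ell,k+1)$. So the state stays regular, and each side's branch carries its own labels.

Give a reward $\lambda$ for each validated block of miner 1, and $-1$ for each validated block of a member. Let $\Phi(\ell,k)$ be $2d+q/p$ times the probability that miner 1 wins $d+1-k$ races before the members win $d+1-\ell$. Then $\Phi(\ell,k)=p\Phi(\ell,k+1)+q\Phi(\ell+1,k)$. For $\ell>s$ and $k\le1$, the Chernoff bound gives $\Phi(\ell,k)\le(2d+q/p)(4pq)^d\le1$. Define
\[
h(\ell,k)=\begin{cases}\lambda\,(q+pk-q^{-\ell})&\text{if }\ell\le s\text{ and }k\le1,\\ s-\ell-1-q/p+\Phi(\ell,k)&\text{if }\ell>s.\end{cases}
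\]
We have $h(0,1)=0$, $h(0,0)=-\lambda p$ and $h(s,k)=\lambda pk-q/p$, and $h$ is nondecreasing in $k$. The function $\ell+h(\ell,0)$ is nondecreasing on $\{0,\dots,s\}$, because $\lambda pq^{-s}=q/(1-q^{s+1})\le1$. Its value $s-q/p$ at $\ell=s$ also bounds $\ell+h(\ell,k)$ for $\ell>s$ and $k\le1$. Consequently, the reward of a turn plus the value of $h$ at the next state is at most the following.
\[
\begin{array}{c|c|c}
&\text{miner 1 wins}&\text{a member wins}\\ \hline
\ell<s&\lambda(q+pk)&h(\ell+1,k)\\
\ell=s&\lambda k&-1/p\\
\ell>s&s-\ell-1-q/p+\Phi(\ell,k+1)&s-\ell-1-q/p+\Phi(\ell+1,k)
\end{array}
\]
The top left entry covers the rungs, where the value is $\lambda+h(0,0)=\lambda q$. The bottom left entry covers $k=d$, where the value is $\lambda d\le d$ and $\Phi(\ell,d+1)=2d+q/p$.

In each row, the average with weights $p$ and $q$ equals $h(\ell,k)$. Thus the total reward plus $h$ is a supermartingale with bounded increments, and the average reward has nonpositive upper limit almost surely. The total reward is $(1+\lambda)V_1(n)-V(n)$, so \eqref{eq:crit} applies.
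\end{proof}

\subsection{Deviations of a Member}

Fix a member $a$ who plays an arbitrary strategy, while everyone else obeys. We call the other members \emph{loyal}. There is at least one of them. A state is \emph{exposed} if it is not regular and miner 1 is not at the root. The reward of a turn is now the number of blocks of $a$ that it validates, minus $G_a$ times the number of all blocks that it validates. Here $G_a$ is the share from Lemma~\ref{lem:slow}. This reward is at most $d+1$ in absolute value.

\begin{lemma}\label{lem:penalty}
Suppose that miner 1 has just won a race at an exposed state. Consider the next $\tau$ turns, up to the first time that the loyal members together win $s+1$ races in a row. Their expected total reward is at most $-e^{\Omega(d)}$, uniformly in the state and in the strategy of $a$.
\end{lemma}

\begin{proof}
At the start, the loyal members are at the root and miner 1 has depth at least two. By (M1), (S1) and induction, before each of the $\tau$ turns miner 1 still has depth at least two, and each loyal member is on a branch from the root that consists of its current winning streak. Such a streak has length at most $s$, so the state is penal. In particular, only $a$ can cause takeovers, and between takeovers miner 1 just extends its own block.

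Call a turn \emph{lucky} if, counting from that turn, $a$ wins $d-s-1$ races before miner 1 wins $d+1$. Among the races won by these two miners, $a$ wins each with probability at most $(1-\delta)/2$. Since $s+1\le\delta d/2$, Hoeffding's inequality for the first $2d$ such races bounds the probability of a lucky turn by $\beta=e^{-\delta^2d/4}$.

We claim that if two consecutive takeovers occur at turns $n_1<n_2$, then some turn in $(n_1,n_2]$ is lucky. After turn $n_1$ the tree is a path, and only its last $s$ blocks are not ancestors of $B_1$. At turn $n_2$ the block $W$ has depth $d+1$, and its deepest common ancestor $A$ with $B_1$ has depth at most two. Consider the blocks after $A$ on the path to $W$. Those that existed after turn $n_1$ form an initial segment of length at most $s$. Those found later by loyal members have depth at most $s+1$. None was found later by miner 1, since such blocks are ancestors of $B_1$. Hence the $d-s-1$ blocks of depth at least $s+3$ were found by $a$ after turn $n_1$. Let $n_0$ be the turn at which the first of them was found. All blocks found by miner 1 between $n_0$ and $n_2$ lie after $A$ on the path to $B_1$, so there are at most $d$ of them. Thus $n_0$ is lucky.

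Whether $\tau\ge n$ is independent of whether turn $n$ is lucky. So the number $J$ of takeovers satisfies $\E J\le1+\beta\,\E\tau$. Validated blocks are ancestors of $B_1$, and blocks of $a$ become such ancestors only at takeovers. Hence at most $d+(d+1)J$ blocks of $a$ are validated. If miner 1 wins $Z$ of the $\tau$ races, at least $Z-d(J+1)$ blocks are validated in total, and $\E Z=p\,\E\tau$ by Wald's identity. The expected reward is therefore at most
\[
2(2d+1)-\big(pG_a-(2d+1)\beta\big)\E\tau .
\]
We have $G_a\ge p_aq^s$ and $q^s\ge e^{-\delta^2d/8}$, so the bracket is at least $pp_aq^s/2$. Finally, $\E\tau\ge(q-p_a)^{-s}$, and $(q/(q-p_a))^s=e^{\Omega(d)}$.
\end{proof}

\begin{lemma}\label{lem:member}
No strategy of the member $a$ obtains a share larger than $G_a$.
\end{lemma}

\begin{proof}
We first show that $a$ cannot keep the game on the rungs. Let $\calS$ be the set of states in which every loyal member $j$ has $k_j\ge1$ or $\ell_j\ge s$. It contains no rung. From any state that is not a rung, a win of miner 1 leads to $\calS$. From a rung, the remaining letters of $\omega$ and one more win of a member lead through a state that is not a rung, whatever $a$ does. So $\calS$ is reached almost surely.

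The set $\calS$ is never left. It remains to check this for a win of a member. A loyal member who goes to the base has $k_j\ge1$ by \eqref{eq:strict}. A loyal member who goes to $W$ was at $B_w$, so $k_w\ge1$ or $\ell_w\ge s$. Miner 1 then stays or goes $s$ behind $W$, and both moves preserve the condition.

Call a state \emph{calm} if it is not exposed and the miners other than $a$ are placed as in a late state. Then either $a$ is with the loyal members or miner 1 is at the root. In both cases the root is that of the late state. We need two observations.

\emph{(i) From a calm state, either the next state is exposed, or it is calm and both its late state and the validated blocks are as under obedient play.} This is clear whenever the miners other than $a$ move as under obedient play, which they do if $a$ is with the loyal members. Otherwise miner 1 is at the root, the state is not penal, and the late state has type $(s,0)$. If miner 1 wins, the loyal members go to the base, which is the parent of $W$, as under obedient play. If a member wins and some loyal member loses, the next state is exposed by (M1) and \eqref{eq:strict}. In the remaining case the winner is the only loyal member, and miner 1 goes $s$ behind $W$, as under obedient play.

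\emph{(ii) From any state of $\calS$, a win of $a$ followed by a win of miner 1 leads through a calm or exposed state.} If the state is not regular, the first win gives an exposed state. If it is regular, the first win gives a regular state of $\calS$ with $\ell\le s$. The second win then sends the loyal members to the parent of $W$, which gives a calm or exposed state.

From the first calm or exposed state of $\calS$ on, we group the turns into \emph{stages}. A stage from a calm state is a single turn. A stage from an exposed state consists of one turn, then the $\tau$ turns of Lemma~\ref{lem:penalty} if miner 1 has won that turn, and then the turns needed to reach a calm or exposed state. By (ii) and Lemma~\ref{lem:penalty}, such a stage has expected reward at most $O(d)-pe^{\Omega(d)}$.

For a calm state, let $H$ be the expected reward of obedient play from its late state, up to and including the next win of miner 1. Then $|H|\le(d+1)/p$. By the definition of $G_a$, $H$ vanishes at type $(0,1)$, so under obedient play the total reward plus $H$ is a martingale. On exposed states put $H=-(d+1)(2+1/p)$. By (i), a stage from a calm state does not increase the total reward plus $H$ in expectation. For large $d$, neither does a stage from an exposed state.

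For fixed $d$, the stage lengths have uniformly bounded conditional second moments. Hence the strong law for martingales applies, and the length of the $r$th stage is almost surely $o(r)$. So the average reward per turn has nonpositive upper limit almost surely, and \eqref{eq:crit} finishes the proof.
\end{proof}

\section{A Perfect Equilibrium with Gap Tolerance One}\label{sec:many}

Let $b=\lceil\log_2(N+2)\rceil$ and suppose that $N>10b+20$. We call the $10b+20$ weakest miners \emph{light} and the others \emph{heavy}, and write $\varphi$ for the total power of the light miners.

\begin{theorem}\label{thm:many}
Suppose that $\varphi\le\min\{1/200,\ 1/2-\max_ip_i\}$. For every large $d$ there is a Markov perfect equilibrium for the shares with the following properties.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item The chain on the states reachable from $o$ is irreducible and aperiodic, and the gap tolerance is one.
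\item Both its mixing time $t_{\mix}(1/4)$ and $T(1/20)$ are at least $2^{2^{d/2}}$.
\item For every horizon $n$, starting from $o$, a deviation of miner $i$ increases $\E V_i(n)/n$ by at most $(2d+3)/n+e^{-\Omega(d)}$.
\end{enumerate}
If $\kappa_i\le p_i/20$ for all $i$, there is also such an equilibrium for the revenues.
\end{theorem}

The hypothesis holds for all large $N$ if $\max_ip_i$ stays below a constant smaller than $1/2$, since $\varphi\le(10b+20)/N$. It also holds for $N=100$ if the ninety weakest miners have $0.5\%$ of the power and no miner has more than $49.5\%$. Property (iii) says that, as far as the number of blocks is concerned, the miners need no extreme patience to accept this play.

\subsection{Description of the Markov Chain}

Split the light miners into $2b+4$ teams of five. Two teams are the \emph{anchors} $A_0$ and $A_1$. Another $2b$ teams are the \emph{registers}, arranged in two \emph{banks}, each indexed by $\{1,\dots,b\}$. The last two teams are joined with the heavy miners to form two sets $X$ and $Y$, with one team in each. Since all powers are below $1/2$, we can arrange that the heavy miners of $X$ have total power $x\in[1/4,1/2]$. Those of $Y$ then have power $y=1-x-\varphi$. The \emph{groups} are $X$, $Y$, the anchors and the registers.

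A \emph{mode} is an element of $\{\Hm,\Um,1,\dots,N\}$, where $\Hm$ stands for honest and $\Um$ for unfair. Assign distinct sets $I(\mu)\subseteq\{1,\dots,b\}$ to the modes, with $I(\Hm)=\emptyset$. The move $\Fol(\mu)$, which is always allowed, is the following. In the first bank that does not contain the winner, the registers indexed by $I(\mu)$ go to the parent of $W$. So does $Y$, if $\mu=\Um$ and the winner is not in $Y$. Everyone else goes to $W$.

In this section $m=\lfloor(d-1)/2\rfloor$ and $K=3m2^m$. Fix $a_0\in A_0$, $a_1\in A_1$ and two light miners $e_0,e_1\in X$. For $0\le r<2^m$ with binary digits $r_1\cdots r_m$, \emph{segment} $r$ is the word
\[
e_{r_1}a_0a_1\ \ e_{r_2}a_0a_1\ \cdots\ e_{r_m}a_0a_1 .
\]
Let $\omega_1\cdots\omega_K$ be the concatenation of the segments in increasing order. The intended play keeps a mode $\mu\in\{\Hm,\Um\}$ and a counter $j\in\{0,\dots,K-1\}$, which start at $(\Hm,0)$.
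\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item If $w\ne\omega_{j+1}$, the miners play $\Fol(\mu)$ and $j$ becomes $0$.
\item If $w=\omega_{j+1}$ and $j+1=K$, the mode is switched, the miners play $\Fol$ of the new mode, and $j$ becomes $0$.
\item Otherwise $j$ increases by one. If $w\in\{a_0,a_1\}$, its anchor goes to $W$ and all others stay. If $w\in\{e_0,e_1\}$, the miners outside the anchors play $\Fol(\mu)$. The anchors then stay, except that at the first letter of segment $r$ the anchor $A_{r\bmod2}$ goes to the parent of $W$.
\end{enumerate}
Let $\M$ be the set of states reached by this play.

\begin{lemma}\label{lem:plan}
All these moves are allowed, and a state of $\M$ determines $(\mu,j)$. The resulting chain satisfies (i).
\end{lemma}

\begin{proof}
If $j=0$, the state has at most two blocks and both anchors are on the block of $X$. Let $j\ge1$, with $\omega_j$ in the $u$th triple of segment $r$, and let $Q_r$ be the block of $X$ when segment $r$ began. By induction, the state looks as follows. The group $X$ is $u$ blocks after $Q_r$. The group $Y$ and the registers are on the block of $X$ or on its parent. The anchor $A_{r\bmod2}$ is on its own, possibly empty, branch from $Q_r$. The other anchor is on its own branch from $Q_{\max\{r-1,0\}}$, which is the root. An anchor is as deep as $X$ if it has already won in the current triple, and is one block shallower otherwise.

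Thus the gap is at most one, and depths are at most $2m<d$, so every move is allowed. The registers reveal $\mu$, and the anchors are on the block of $X$ only if $j=0$. For $j\ge1$, the depth of $X$ is $u$ if $r=0$ and $m+u$ otherwise. In the latter case, the first $m$ labels on the path to $X$ spell $r-1$. The depths of the anchors give the position within the triple, so the state determines $j$.

A win of a heavy miner resets $j$, and the word $\omega$ then switches the mode. Hence $o$, the state with $(\mu,j)=(\Hm,0)$, is reachable from all of $\M$. It also has a loop.
\end{proof}

\subsection{Mixing Time and Market Shares}

Write $\rho_i=\lim V_i(n)/n$ for this chain. A set as a subscript denotes the sum over its miners.

\begin{lemma}\label{lem:shares}
The chain satisfies (ii), and $\rho_i\ge p_i/16$ for every miner $i$.
\end{lemma}

\begin{proof}
A block of $i$ found between two wins of heavy miners of $X$, in three consecutive turns, is validated. So $\rho_i\ge x^2p_i\ge p_i/16$.

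The pair $(\mu,j)$ is itself an irreducible chain, symmetric under switching the mode. So each mode has stationary probability $1/2$. Let $t=200^{K-1}\ge2^{2^{d/2}}$. All letters of $\omega$ are light miners, so from $o$ the mode changes within $t$ turns with probability at most $1/200$. This gives $t_{\mix}(1/4)\ge t$. In mode $\Hm$ every block of a heavy miner is validated at once, so \eqref{eq:turns} gives $G_X(t)\ge x-1/400$.

In mode $\Um$, a block of a heavy miner of $X$ is discarded if a heavy miner of $Y$ wins next. Hence $\rho_X\le\varphi+x-xy/2$. In both modes, a block of a heavy miner of $Y$ is validated if a heavy miner wins next, so $\rho_Y\ge y(1-\varphi)$. Since $G_X\le\rho_X/(\rho_X+\rho_Y)$ and $x(1-x)^2\ge1/8$,
\[
x-G_X\ \ge\ \frac{xy(1-x)/2-xy\varphi-\varphi}{1-xy/2-y\varphi}\ \ge\ \frac1{16}-\frac{11\varphi}{8}\ >\ 0.055 .
\]
Therefore $G_X(t)-G_X>1/20$.
\end{proof}

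\subsection{Deviations}

We now extend the play to all states. If more than half of a group has the same mining block, this block is the \emph{position} of the group, and the other miners of the group are \emph{strays}. A state \emph{reads} $\mu$ if every group has a position, and the registers whose position differs from that of $X$ are exactly those indexed by $I(\mu)$ in one bank.

Each state has a \emph{target}, given by the first case that fits. States of $\M$ have target $0$. If the state reads $\mu$ and has a stray other than $\mu$, the target is the least such stray. If it reads a miner $i$, the target is $i$. All remaining states have target $1$.

A state is \emph{settled} for $i$ if the miners other than $i$ occupy a block $C$ and its parent $P$ as they would after a move $\Fol(i)$. Such a state has target $i$. At any state with target $i\ge1$, the miners other than $i$ act as follows. They stay if the state is settled for $i$, the winner is $i$, and $P$ is a descendant of the base. Otherwise they play $\Fol(i)$. Whatever $i$ does, the next state is settled for $i$. The policy of $i$ at these states is chosen in the proof of the theorem.

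\begin{lemma}\label{lem:target}
Suppose that at a state with target $i\ge0$ a miner $i'\ne i$ does not choose its prescribed block, while all miners other than $i$ and $i'$ do. Then the next state has target $i'$.
\end{lemma}

\begin{proof}
The prescribed block is the same for all miners of a group other than $i$. Groups have at least five miners, so their new positions are the prescribed ones. Hence the new state reads $i$ if $i\ge1$, and reads $\Hm$ or $\Um$ if $i=0$. Its strays are $i'$ and possibly $i$, whereas states of $\M$ have no strays.
\end{proof}

\begin{lemma}\label{lem:punish}
There is $\beta=e^{-\Omega(d)}$ such that the following holds almost surely from any state with target $i\ge1$, under any strategy of $i$, if the others obey. For every $i'\ne i$,
\[
\limsup_n\frac{V_i(n)}n\le(d+1)\beta,\qquad\liminf_n\frac{V(n)}n\ge\frac12,\qquad\liminf_n\frac{V_{i'}(n)}n\ge\frac{p_{i'}}2-d\beta .
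\]
\end{lemma}

\begin{proof}
Call the heavy miners other than $i$ the \emph{guards}. Their power is at least $1-\varphi-p_i\ge1/2>p_i$. Call a turn \emph{lucky} if, for some $L\ge d$, miner $i$ wins more races than the guards among the $L$ turns that start with it. By Hoeffding's inequality and a union bound over $L$, this has probability at most some $\beta=e^{-\Omega(d)}$. By the ergodic theorem, lucky turns have frequency at most $\beta$.

After the first turn all states are settled. A \emph{takeover} is now a turn that $i$ wins and in which $P$ is not a descendant of the base. The height of $C$ never decreases, and it increases with every win of a guard. This proves the second inequality. Between takeovers, $P$ moves only to its descendants.

Consider consecutive takeovers at turns $n_1<n_2$. After turn $n_1$ the tree consists of $P$ and $C$. At turn $n_2$, let $A$ be the last block on the path from the first block of the game to $W$ that was not found by $i$ after turn $n_1$. Then $A\in\{P,C\}$ held right after some turn $n_0\in[n_1,n_2)$. If $A$ were a strict descendant of the base of turn $n_2$, then $P$ would have been a descendant of that base since turn $n_0$, a contradiction. So the distance $D$ from $A$ to $W$ is at least $d$. In $(n_0,n_2]$ miner $i$ wins at least $D$ races. The guards win fewer, because $C$ starts at least as high as $A$, and just before the takeover it is lower than $W$. Thus turn $n_0+1$ is lucky. It follows that the number of takeovers up to any turn exceeds the number of lucky turns by at most one.

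Validated blocks are ancestors of $C$. Blocks of $i$ become ancestors of $C$ only at takeovers, at most $d+1$ at a time, which proves the first inequality. If $i'$ wins a race and a guard wins the next one, the block of $i'$ becomes $P$. It can then be discarded only by a takeover, and a takeover discards at most $d$ ancestors of $C$. This proves the third inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:many}]
On the states with target $i$, miner $i$ faces a finite Markov decision process. Within $d+1$ consecutive wins of $i$ the others play $\Fol(i)$, and this produces one fixed state. So the process is unichain. For any reward, its optimality equation then has a solution with constant gain \cite[Section 8.4]{Put}. By the strong law for martingales, a Markov policy that attains the maximum in this equation earns the gain almost surely, and no strategy earns more.

For the revenues, $i$ uses such a policy for the reward whose total is $V_i-\kappa_iV$. For the shares, it uses one for $V_i-\gamma V$, where $\gamma\in[0,1]$ makes the gain zero. Such a $\gamma$ exists because the gain is continuous in $\gamma$, nonnegative at $0$ and nonpositive at $1$. This policy obtains the share $\gamma$, which is optimal by \eqref{eq:crit}. In both cases, $i$ plays a best response from every state with target $i$.

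Now start from a state whose target is not $i$. By Lemmas~\ref{lem:shares} and \ref{lem:punish}, obedient play almost surely gives $i$ a limiting share and revenue of at least
\[
\min\{p_i/16,\ p_i/2-d\beta\}-p_i/20=p_i/80
\]
for large $d$. Run any other strategy of $i$ on the same sequence of winners. If it never departs from the policy, the play is the same. If it does, then by Lemmas~\ref{lem:target} and \ref{lem:punish} its share and revenue have upper limit at most $2(d+1)\beta<p_i/80$. So the profile is a Markov perfect equilibrium.

Properties (i) and (ii) are Lemmas~\ref{lem:plan} and \ref{lem:shares}. For (iii), the two plays agree before the turn of the first departure. After that turn and the next one, the state is settled, and $C$ is at most $d+2$ blocks after the last root that the two plays shared before the departure. Further blocks of $i$ are validated only through takeovers, whose expected number in $n$ turns is at most $1+\beta n$. So $\E V_i(n)$ increases by at most $2d+3+(d+1)\beta n$.
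\end{proof}

Theorem~\ref{thm:many} needs more than ninety miners, and we do not know whether three suffice for a Markov perfect equilibrium that is this slow. Both constructions also use the fact that mining blocks are public. It would be interesting to determine the worst case when miners observe only the blocks that have been found.

\appendix
\section{Appendix}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
A state is determined by the labels on the $N$ paths to the mining blocks and by the depths of their pairwise deepest common ancestors. So the number $M$ of reachable states is at most $(N+1)^{Nd}(d+1)^{N^2}$, and at most $(d+1)^2$ if $N=2$. Choose one state in each recurrent class, and let $Z$ be the set of these states. From any state, the expected hitting time of $Z$ is at most $D=M(\min_ip_i)^{-M}$.

Fix a set $S$ of miners. Let $\gamma$ be the almost sure limit of $V_S(n)/V(n)$. It depends only on the class that is reached, and $\E\gamma=G_S$. Put $U(n)=V_S(n)-\gamma V(n)$. Let $n_0$ be the first visit to $Z$, let $n_*$ be the first turn with $V(n_*)\ge t$, and let $n_1\ge n_*$ be the first visit to $Z$ from then on. Given the class, the excursions from its chosen state are independent and identically distributed, and $U$ has mean increment zero over each of them. By Wald's identity $\E U(n_1)=\E U(n_0)$, and $|\E U(n_0)|\le\E n_0\le D$.

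The first $t$ validated blocks contribute $t(G_S(t)-G_S)$ to $\E U(n_1)$. There are at most $2d+n_1-n_*$ further validated blocks, and each contributes at most one in absolute value. Hence $|G_S(t)-G_S|\le2(d+D)/t$, which gives both bounds.
\end{proof}
\end{document}
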